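# DECONVOLVING A DENSITY UNDER ARBITRARY SELECTION: A CAPACITY CRITERION FOR NORMAL ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variable is measured with a normal error of known variance, and a measurement equal to $y$ is recorded with a known probability $p(y)$. We study estimation of the latent density, under a mean integrated square error with Gaussian weight, for every measurable $p$ that is not almost everywhere zero. The cost of selection is governed by the capacity of the region in which data are recorded. In dimension one we determine the logarithm of the required sample size up to constant factors, both for Sobolev densities and for densities with a normal convolution factor. For Sobolev densities we also give necessary and sufficient conditions for selection to preserve the minimax rate and the exact minimax constant. A recorded set of arbitrarily small total length can preserve both. In every dimension, we characterize the selection rules that allow a polynomial rate for densities with a normal factor. All upper bounds come from a smoothed Tikhonov estimator.

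## 1. INTRODUCTION

Let $Y_1,\dots,Y_n$ be independent copies of
$$Y=X+\varepsilon ,$$
where $X\in\mathbb R^d$ has an unknown density $f$ and $\varepsilon$ is an independent normal error with known density $g$. The value $Y_i$ is recorded with probability $p(Y_i)$ and is otherwise missing. If $h$ is the density of $Y$, the data inform us about the left side of
$$p(y)h(y)=p(y)\int g(y-x)f(x)\,dx .\tag{1.1}$$
We ask which functions $p$ allow $f$ to be estimated as well as from complete data, and how much is lost under the others.

The question comes from the spectral method of Carrasco and Florens (2011). They let the convolution operator act between weighted spaces and invert it by Tikhonov regularization. They obtain polynomial rates, even for normal errors, under a source condition that links $f$ to the weighted operator. The weight $\pi_Y$ on the observations is nearly unrestricted in their framework, and their examples include a normal density and the uniform density on $[-1,1]$. A weight that vanishes discards observations, so some weights must be costly. Equation (1.1) turns this cost into a property of a statistical experiment, which can be assessed over all estimators.

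We prove three results. Each assumes normal errors, a known $p$, and a mean integrated square error (MISE) with Gaussian weight. None imposes any regularity on $p$.

First, for $d=1$, we find the order of the logarithm of the sample size needed for a given accuracy (Proposition 1). It is an explicit functional of the logarithmic capacities of the sets that carry almost all of $p(y)dy$ in large intervals. The same functional serves for Sobolev densities and for densities with a normal factor. It yields a necessary and sufficient condition for the classical Sobolev rate $(\log n)^{-s}$ to survive selection.

Second, for $d=1$, selection leaves the exact Sobolev minimax constant unchanged if and only if these sets have asymptotically full capacity (Proposition 2). Logit selection meets this condition and probit selection does not. It is also met by some recorded sets of arbitrarily small total length, whereas some sets of infinite length lose even the rate.

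Third, for every $d$, densities with a normal factor can be estimated at a polynomial rate if and only if a multivariate capacity stays bounded below at large scales (Proposition 3).

We now turn to earlier work. With complete data, logarithmic rates for normal errors go back to Carroll and Hall (1988) and Fan (1991). Exact constants were obtained by Efromovich (1997) and, for smoother classes, by Butucea and Tsybakov (2008). Faster rates for very smooth densities appear in Pensky and Vidakovic (1999) and Lacour (2006), and recently for likelihood estimators in Kim and Sen (2026). Selection on a noisy measurement arises with top-coded earnings, nonresponse (Greenshtein and Itskov, 2014) and publication bias (Andrews and Kasy, 2019). Daskalakis, Gouleakis, Tzamos, and Zampetakis (2018) estimate a single normal law from data truncated to an arbitrary known set.

The closest analytic results concern observation of the heat equation. Observability over a time interval is equivalent to thickness of the observed set (Egidi and Veselić, 2018; Wang, Wang, Zhang, and Zhang, 2019). Beauchard, Jaming, and Pravda-Starov (2018) bound finite Hermite sums by their restrictions to open sets, sets of positive density, and thick sets. Those conditions use the interior or the Lebesgue measure of the set. Ours are modeled on the carrier capacities and regular measures of the theory of orthogonal polynomials (Stahl and Totik, 1992). We know of no published characterization of deconvolution risk over all selection rules.

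Section 2 sets out the problem and the estimator. Section 3 treats the univariate case and Section 4 the multivariate case. Section 5 concludes. Appendix A contains auxiliary results, and Appendix B the proofs.

## 2. METHOD

### 2.1. Framework and Intuition

Write $\phi_t$ for the density of $\mathcal N(0,t^2I_d)$, $\phi=\phi_1$, $\|\cdot\|$ for the norm of $L^2(\mathbb R^d)$, and $\widetilde v(\xi)=\int e^{-i\xi\cdot x}v(x)\,dx$.

**Assumption 1.** The error density is $g=\phi_\sigma$, with $\sigma>0$ known.

**Assumption 2.** The function $p:\mathbb R^d\to[0,1]$ is known, measurable, and not almost everywhere zero. The pairs $(Y_i,D_i)$ are i.i.d., with $D_i\in\{0,1\}$ and $\mathbb P(D_i=1\mid Y_i)=p(Y_i)$. We observe $(D_i,D_iY_i)$, $i\le n$.

These assumptions hold throughout. For $s,\tau,L>0$, consider two classes of densities:
$$\mathcal S=\{f:\|f\|_{\mathcal S}\le L\},\qquad \|f\|_{\mathcal S}^2=(2\pi)^{-d}\int|\xi|^{2s}|\widetilde f(\xi)|^2d\xi,$$
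$$\mathcal J=\{f:\|f\|_{\mathcal J}\le L\},\qquad \|f\|_{\mathcal J}^2=(2\pi)^{-d}\int e^{\tau^2|\xi|^2}|\widetilde f(\xi)|^2d\xi .$$
Thus $f\in\mathcal J$ means that $f=\phi_\tau*u$ with $\|u\|\le L$. For $\tau=\sigma$, the error density is itself a factor of $f$. This is the kind of joint assumption on signal and error emphasized by Carrasco and Florens.

Fix $a>0$ and put $\|v\|_w^2=\int |v(x)|^2e^{-a|x|^2}dx$. For $\mathcal C\in\{\mathcal S,\mathcal J\}$, let
$$\mathrm{MISE}_n(\mathcal C)=\inf_{\hat f}\sup_{f\in\mathcal C}\mathbb E\|\hat f-f\|_w^2 .$$
This quantity is nonincreasing in $n$.

Capacity enters for the following reason. The difference of two candidates for $h$ is an entire function of order two. In a disc of radius $R$ it behaves like a polynomial of degree about $R^2$, and its values there describe the difference of the candidates for $f$ up to frequency about $R$. On a set of capacity $\kappa R$, such a polynomial can be as small as $\kappa^{R^2}$ times its maximum. This must exceed the sampling noise for the candidates to be distinguished. In addition, a region of $p$-mass much below $1/n$ receives no observations and should not count toward the capacity.

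### 2.2. Estimator

For the class $\mathcal S$, set $\tau=0$ and $u=f$. For both classes $h=\phi_\nu*u$, where $\nu^2=\sigma^2+\tau^2$. Let $T:L^2(\mathbb R^d)\to L^2(p(y)dy)$ be convolution with $\phi_\nu$, and define
$$\hat u=\Big(T^*T+\frac1n I\Big)^{-1}\frac1n\sum_{i=1}^nD_i\,\phi_\nu(Y_i-\cdot).\tag{2.1}$$
Fix $\delta\in(0,1)$. Let $\chi$ be smooth and even, with $0\le\chi\le1$, $\chi=1$ on $\{|\xi|\le1-\delta\}$, and $\chi=0$ on $\{|\xi|\ge1\}$. Let $S_\omega$ be the Fourier multiplier $\chi(\xi/\omega)$. Our estimator is
$$\hat f=S_\omega\hat u\ \text{ for }\mathcal S,\qquad \hat f=\phi_\tau*\hat u\ \text{ for }\mathcal J.\tag{2.2}$$

With complete data, one can replace $D_i$ by $p(Y_i)$. For $\tau=0$, (2.1) is then the estimator of Carrasco and Florens with $\pi_X=1$ and $\pi_Y=p$. The replacement takes a conditional expectation, so by Jensen's inequality it preserves all our upper bounds.

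Put $\|e\|_n^2=\|e\|^2+n\int|Te|^2p$. The next lemma is the only probabilistic ingredient in those bounds.

**LEMMA 1.** *For $n\ge2$, uniformly over $p$ and over $f$ in either class, $\mathbb E\|\hat u-u\|_n^2\le C(\log n)^d$.*

## 3. ASYMPTOTIC PROPERTIES IN THE UNIVARIATE CASE

### 3.1. Rate of the MISE

The logarithmic capacity of a compact set $E\subset\mathbb R$ is
$$\operatorname{cap}E=\sup_\mu\exp\iint\log|x-y|\,d\mu(x)d\mu(y),$$
where $\mu$ ranges over probability measures on $E$, and $\operatorname{cap}\emptyset=0$. The interval $[-R,R]$ has capacity $R/2$. Define
$$c_p(R,M)=\inf\Big\{\operatorname{cap}E:\ E\subset[-R,R]\text{ compact},\ \int_{[-R,R]\setminus E}p\le e^{-M}\Big\}.$$
This is the capacity left after a $p$-mass of at most $e^{-M}$ is removed in the least favorable way. It is nondecreasing in both arguments. Set
$$\Lambda(R)=\inf\{M\ge R^2:\ c_p(R,M)\ge Re^{-M/R^2}\},\qquad \Lambda^*(\omega)=\inf_{R\ge\omega}\Lambda(R).\tag{3.1}$$
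Let $n(\Delta)$ be the least $n$ such that $\mathrm{MISE}_n(\mathcal C)\le\Delta$. Put $\omega_\Delta=\Delta^{-1/(2s)}$ for $\mathcal S$ and $\omega_\Delta=\sqrt{\log(1/\Delta)}$ for $\mathcal J$.

**PROPOSITION 1.** *Let $d=1$. For either class there are constants $c,C>0$, not depending on $p$, such that for every $p$ and all sufficiently small $\Delta$,*
$$c\,\Lambda^*(\omega_\Delta)\le\log n(\Delta)\le C\,\Lambda^*(\omega_\Delta).$$
*The upper bound is attained by (2.2), with $\omega$ a suitable multiple of $\omega_\Delta$ in the case of $\mathcal S$.*

**COROLLARY 1.** *Let $d=1$. The following are equivalent.*

*(i) $\mathrm{MISE}_n(\mathcal S)=O((\log n)^{-s})$.*

*(ii) $\mathrm{MISE}_n(\mathcal J)=O(n^{-c})$ for some $c>0$.*

*(iii) For some $A>0$,*
$$c_p(R,AR^2)\ge R/A\quad\text{for all large }R.\tag{3.2}$$

Proposition 1 also gives the rates when (3.2) fails. If $\Lambda(R)\asymp R^2(\log R)^\theta$, then
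$$\mathrm{MISE}_n(\mathcal S)\asymp\Big(\frac{(\log\log n)^\theta}{\log n}\Big)^s,\qquad -\log \mathrm{MISE}_n(\mathcal J)\asymp\frac{\log n}{(\log\log n)^\theta}.\tag{3.3}$$
For every $p$ we have $R^2\le\Lambda(R)\le2R^2\log R$ for large $R$, so only $0\le\theta\le1$ can occur.

### 3.2. Asymptotic Efficiency

With complete data, $\mathrm{MISE}_n(\mathcal S)\sim L^2(\sigma^2/\log n)^s$. The next result includes this fact and identifies every selection rule with the same property.

**PROPOSITION 2.** *Let $d=1$. Then $\mathrm{MISE}_n(\mathcal S)\sim L^2(\sigma^2/\log n)^s$ if and only if*
$$\lim_{R\to\infty}\frac{c_p(R,\delta R^2)}{R/2}=1\quad\text{for every }\delta>0.\tag{3.4}$$
*Under (3.4), also $\mathrm{MISE}_n(\mathcal J)=n^{-\tau^2/(\sigma^2+\tau^2)+o(1)}$.*

In particular, (3.4) preserves the exponent $1/2$ when $\tau=\sigma$. The following examples are verified in Appendix B.

**Example 1 (Smooth selection).** Condition (3.4) holds for logit selection and for $p(y)=e^{-|y|^\gamma}$ with $0<\gamma<2$. For probit selection with nonzero slope, and for $\gamma=2$, (3.2) holds and (3.4) fails. These rules preserve the Sobolev rate but not its constant. For $\gamma>2$, or for $p$ of bounded support, (3.3) holds with $\theta=1$. Hence the weight supported on $[-1,1]$ in Lemma 1 of Carrasco and Florens cannot give a polynomial rate uniformly over $\mathcal J$.

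**Example 2 (A short set that loses nothing).** Let $0<\eta<1$ and let $p$ be the indicator of
$$\bigcup_{k\in\mathbb Z}\big[k,\ k+\eta/(1+k^2)\big].$$
This set has length less than $4\eta$, and (3.4) holds.

**Example 3 (Intermediate rates).** Let $\gamma>1/2$ and let $p$ be the indicator of $\bigcup_{k\ge1}[e^{k^\gamma},e^{k^\gamma}+1]$. This set has infinite length, and (3.3) holds with $\theta=1-1/(2\gamma)$. Thus every $\theta\in(0,1)$ occurs.

## 4. MULTIVARIATE CASE

Let $B_R$ be the closed ball of radius $R$ about the origin of $\mathbb R^d$. For compact $E\subset B_R$, define
$$\kappa_R(E)=\inf_{N\ge1}\ \inf_{P\ne0,\ \deg P\le N}\Big(\frac{\sup_E|P|}{\sup_{z\in\mathbb C^d,\,|z|\le R}|P(z)|}\Big)^{1/N},$$
where $P$ is a polynomial and $\kappa_R(\emptyset)=0$. This is the capacity studied by Alexander and Taylor (1984). For $d=1$ it is within a factor two of $\operatorname{cap}E/R$. The counterpart of (3.2) is that, for some $A>0$ and all large $R$,
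$$\kappa_R(E)\ge1/A\quad\text{for every compact }E\subset B_R\text{ with }\int_{B_R\setminus E}p\le e^{-AR^2}.\tag{4.1}$$

**PROPOSITION 3.** *Let $d\ge1$. Then $\mathrm{MISE}_n(\mathcal J)=O(n^{-c})$ for some $c>0$ if and only if (4.1) holds. Under (4.1), also $\mathrm{MISE}_n(\mathcal S)=O((\log n)^{-s})$. Both upper bounds are attained by (2.2).*

For $d\ge2$, we do not claim that (4.1) is necessary for the Sobolev rate.

**Example 4 (Convex regions).** Let $p$ be the indicator of a closed convex set with nonempty interior. Then (4.1) holds if and only if the recession cone of the set has nonempty interior. An orthant allows a polynomial rate over $\mathcal J$. A slab does not, nor does the region $\{y_2\ge y_1^2\}$.

## 5. CONCLUSION

For normal errors and known selection probabilities, capacity at large scales determines which selection rules are harmless. In dimension one it governs the order of the logarithmic sample size and decides whether the Sobolev constant is preserved. In every dimension it decides whether a normal factor in $f$ yields a polynomial rate.

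The proofs use the analyticity of the normal density. With standard Laplace errors, for instance, adding $b-b''$ to $f$ adds $b$ to $h$, so identification fails as soon as $p$ vanishes on an interval. A necessary and sufficient condition for efficiency when $d\ge2$ is not obtained here.

## APPENDIX A: Auxiliary Results

Positive constants $c,C$ may change from line to line. A change of units alters $a$ and $L$, changes $\Lambda^*$ by bounded factors (see (B.1)), and preserves (3.2), (3.4) and (4.1). **For upper bounds we take $\sigma^2+\tau^2=1$. For lower bounds we take $\sigma=1$** and write $\beta=1/(4(1+\tau^2))$. The symbol $Z$ denotes a standard normal vector.

We use the following facts from Ransford (1995, Chs. 3 and 5). A compact set $E\subset\mathbb R$ has length at most $4\operatorname{cap}E$. Every monic polynomial of degree $N$ has supremum at least $(\operatorname{cap}E)^N$ on $E$. If $\operatorname{cap}E>0$, then $E$ has an atomless equilibrium measure $\mu$, and
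$$g_E(z)=\int\log|z-x|\,d\mu(x)-\log\operatorname{cap}E$$
is nonnegative on $\mathbb C$ and zero almost everywhere on $E$. Moreover, $|P|\le e^{Ng_E}\sup_E|P|$ for polynomials of degree at most $N$.

For $e\in L^2(\mathbb R^d)$, define the windowed Fourier transform
$$Ve(x,\xi)=\pi^{-d/4}\int e(t)\exp(-|t-x|^2/2-i\xi\cdot t)\,dt.$$
Then $|Ve|\le\|e\|$ and $\langle e,k\rangle=(2\pi)^{-d}\iint Ve\,\overline{Vk}$. The function $H=\phi*e$ is entire, and
$$|H(x-i\xi)|=(4\pi)^{-d/4}\exp(|\xi|^2/2)\,|Ve(x,\xi)|\le\exp(|\xi|^2/2)\,\|e\|.\tag{A.1}$$
Suppose $\|e\|\le1$, $b\ge4$ and $N=\lceil bR^2\rceil$. Let $P$ be the Taylor polynomial of $H$ of degree $N-1$. Cauchy's estimates at radius $\sqrt N$, on complex lines through the origin, give
$$\sup_{|z|\le R}|H-P|\le2\exp(N/2)\,b^{-N/2}.\tag{A.2}$$

**LEMMA A.1.** *(a) If $\omega\ge1$ and $|Ve|\le\eta$ on $\{|x|\le2\delta\omega,\ |\xi|\le(1+\delta)\omega\}$, then for every $m$,*
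$$\|S_\omega e\|_w\le C\omega^{2d}\eta+C_m\omega^{-m}\|e\|.$$
*(b) If $\tau>0$ and $|Ve|\le\eta$ on $\{|x|,|\xi|\le\omega\}$, then $\|\phi_\tau*e\|_w\le C\eta+C\exp(-c\omega^2)\|e\|$.*

**Proof.** Write $S_\omega e(x_0)=\langle e,k\rangle$. Decay of $k$ gives $|Vk|\le C_m\omega^d(1+|x-x_0|)^{-2m}$. Plancherel's identity gives $|Vk|\le C\omega^d\exp(-(|\xi|-\omega)_+^2/2)$. The geometric mean of these bounds shows that $\iint|Vk|\le C\omega^{2d}$. For $|x_0|\le\delta\omega$, it also shows that the integral outside the stated region decreases faster than any power of $\omega$. The points $|x_0|>\delta\omega$ contribute at most $\exp(-a\delta^2\omega^2)\|e\|^2$ to the squared loss. This proves (a).

For (b), use $|V[\phi_\tau(\cdot-x_0)]|\le C\exp(-c|x-x_0|^2-c|\xi|^2)$ and split at $|x_0|=\omega/2$. ∎

The next lemma is a classical estimate of Cartan type. See Brudnyi (1999) for more general multivariate forms.

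**LEMMA A.2.** *(a) Let $v\le0$ be subharmonic on $\{|\zeta|<4\}$, with $v(\zeta_0)\ge-1$ for some $|\zeta_0|\le1$. Every compact $E\subset[-1,1]$ on which $v\le-\lambda$ has $\operatorname{cap}E\le Ce^{-c\lambda}$.*

*(b) Let $v\le0$ be plurisubharmonic on the polydisc of radius $9\sqrt d$, with $v(\zeta_0)\ge-1$ at a point of the closed unit polydisc. Then $\{y\in[-1,1]^d:v(y)\le-\lambda\}$ has measure at most $Ce^{-c\lambda}$.*

**Proof.** (a) The Riesz decomposition is $-v=v_0+\int G(\cdot,t)\,d\varrho(t)$. Here $v_0\ge0$ is harmonic, $\varrho$ is a positive measure, and $G(\zeta,t)=\log(|16-\bar t\zeta|/(4|\zeta-t|))$. Assume $\operatorname{cap}E>0$ and let $\mu$ be its equilibrium measure.

For $|t|\le2$ we have $\int G(\zeta,t)\,d\mu(\zeta)\le\log(5/\operatorname{cap}E)$ and $G(\zeta_0,t)\ge\log(7/6)$. For $|t|>2$, Harnack's inequality gives $G(\zeta,t)\le CG(\zeta_0,t)$ on the closed unit disc. Likewise $v_0(\zeta)\le Cv_0(\zeta_0)$. Hence
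$$\lambda\le-\int v\,d\mu\le C\log(5/\operatorname{cap}E)\,|v(\zeta_0)|.$$

(b) Applying (a) in one coordinate at a time gives a real point $y_0\in[-1,1]^d$ with $v(y_0)\ge-C$. For each real unit vector $\theta$, apply (a) to $\zeta\mapsto v(y_0+2\sqrt d\,\zeta\theta)/C$. Bound length by four times capacity, and integrate in polar coordinates about $y_0$. ∎

A set of small capacity need not admit a small polynomial of a prescribed degree. It does once a set of very small length is removed.

**LEMMA A.3.** *Let $E\subset[-R,R]$ be compact with $\operatorname{cap}E\le\kappa$. Let $N\ge1$ and $\lambda>0$. There is a monic polynomial $P$ of degree $N$, with roots in $[-R,R]$, such that $|P|\le\kappa^Ne^\lambda$ on $E$ outside a set of length at most $CNRe^{-\lambda/2}$.*

**Proof.** If $\operatorname{cap}E=0$, then $E$ is null. Otherwise choose $-R=x_0<\dots<x_N=R$ so that each $I_j=[x_{j-1},x_j]$ has equilibrium mass $1/N$. Put $P(y)=\prod_{j=1}^N(y-x_j)$.

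Let $y\in I_k$. For $j<k$, we have $|y-x_j|\le|y-x|$ for $x\in I_j$. For $k\le j<N$, the same holds for $x\in I_{j+1}$. Also $|y-x_N|\le2R$. Therefore
$$\log|P(y)|\le N\int\log|y-x|\,d\mu(x)+N\int_{I_k}\log\frac{2R}{|y-x|}\,d\mu(x).$$
The first term is at most $N\log\kappa$ almost everywhere on $E$. Call the second $q(y)$. Jensen's inequality gives
$$e^{q(y)/2}\le N\int\Big(\frac{2R}{|y-x|}\Big)^{1/2}d\mu(x).$$
The right side has integral at most $CNR$ over $[-R,R]$. Apply Markov's inequality. ∎

**LEMMA A.4.** *Fix $\eta\in(0,1)$. Let $v_k$ be real functions with $\int v_k=0$, $\|v_k\|_{\mathcal C}\le(1-\eta)L$, and $\sup_x(1+|x|)^{d+1}|v_k(x)|\to0$. If*
$$n_k\int(\phi*v_k)^2(1+|y|)^{d+1}p(y)\,dy\to0,$$
*then $\mathrm{MISE}_{n_k}(\mathcal C)\ge(1-o(1))\|v_k\|_w^2$.*

**Proof.** We use Le Cam's two-point method. Let $f_0$ be a multivariate Cauchy density, convolved with $\phi_\tau$ if $\mathcal C=\mathcal J$. Choose its scale so large that $\|f_0\|_{\mathcal C}\le\eta L$. Both $f_0$ and $h_0=\phi*f_0$ are at least $c(1+|x|)^{-d-1}$. Thus $f_0\pm v_k\in\mathcal C$ for large $k$.

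The chi-square divergence of one observation under $f_0\pm v_k$ from one under $f_0$ is
$$\int\frac{(\phi*v_k)^2}{h_0}\,p+\frac{(\int p\,\phi*v_k)^2}{\int(1-p)h_0},$$
with the second term absent if $p=1$ almost everywhere. By the Cauchy–Schwarz inequality, this is $o(1/n_k)$. The two sample laws therefore have total variation distance $o(1)$. For any $\hat f$, its two losses sum to at least $2\|v_k\|_w^2$, and the result follows. ∎

**LEMMA A.5.** *Let $F$ be entire on $\mathbb C^d$, with $|F(x+iy)|\le \exp(-c|x|^2+4\beta|y|^2/3)$. Then $v(x)=\mathbb EF(x+iZ)$ satisfies*
$$\phi*v=F,\qquad |v(x)|\le Ce^{-c|x|^2},\qquad|\widetilde v(\xi)|\le Ce^{-(1+3\tau^2)|\xi|^2/4}.$$

**Proof.** Shifting the contour gives $|\widetilde F(\xi)|\le Ce^{-3(1+\tau^2)|\xi|^2/4}$. Fourier inversion and Fubini's theorem give $\widetilde v=e^{|\xi|^2/2}\widetilde F$. The bound on $v$ follows from $4\beta/3<1/2$. ∎

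**LEMMA A.6.** *Let $d=1$ and $\omega=\omega_k\to\infty$. Let entire functions $F_k$ converge locally uniformly to $e^{-b\zeta^2}$ for some $b\in\mathbb C$. Suppose that, with fixed constants,*
$$|F_k(x+iy)|\le Ce^{-cx^2+\beta y^2},\tag{A.3}$$
$$n_ke^{-\omega^2}\int|F_k(y+i\omega)|^2(1+y^2)p(y)\,dy\le e^{-\omega^{3/2}}.\tag{A.4}$$
*For the class $\mathcal S$, we then have $\mathrm{MISE}_{n_k}\ge(1-o(1))L^2\omega^{-2s}$. For the class $\mathcal J$, we have $\mathrm{MISE}_{n_k}\ge e^{-C_\tau\omega^2}$ for large $k$, where $C_\tau$ depends only on $\tau$.*

**Proof.** Fix a finite linear combination $t$ of functions $e^{i\xi\zeta}$, $\xi\in\mathbb R$. Lemma A.5 applies to a fixed multiple of $tF_k$. It gives $A_k$ with $\phi*A_k=tF_k$, and with uniform Gaussian bounds on $A_k$ and $\widetilde A_k$. By dominated convergence, $A_k$ has a limit $A_\infty$ in $L^2$.

For $t=e^{i\xi\zeta}$, a Gaussian integral shows that $A_\infty$ is a nonzero multiple of
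$$\exp\{(-bx^2+i\xi x)/(1-2b)\}.$$
These functions span a dense subspace of $L^2$. Indeed, their inner product with a fixed function is entire in $\xi$. If it vanishes for real $\xi$, uniqueness of the Fourier transform forces that function to vanish. Given $\eta\in(0,1)$, we can therefore choose $t$ with $\|A_\infty\|_w\ge(1-\eta)\|A_\infty\|>0$.

Put $v_k=\lambda_k\operatorname{Re}(e^{i(\omega x+\theta_k)}A_k)$, with $\theta_k$ chosen so that $\int v_k=0$. We have
$$[\phi*(e^{i\omega\cdot}A_k)](y)=e^{-\omega^2/2+i\omega y}(tF_k)(y+i\omega),\qquad |t(y+i\omega)|\le Ce^{C\omega}.$$
Thus (A.4) gives the integral condition of Lemma A.4 whenever $\lambda_k\to0$. The Riemann–Lebesgue lemma and the bound on $\widetilde A_k$ give
$$\|v_k\|_w^2\sim\tfrac12\lambda_k^2\|A_\infty\|_w^2,\qquad\|v_k\|_{\mathcal S}^2\sim\tfrac12\lambda_k^2\omega^{2s}\|A_\infty\|^2,\qquad\|v_k\|_{\mathcal J}\le C\lambda_ke^{3\tau^2\omega^2/2}.$$
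For $\mathcal S$, choose $\lambda_k$ so that $\|v_k\|_{\mathcal S}=(1-\eta)L$, apply Lemma A.4, and let $\eta\downarrow0$. For $\mathcal J$, take $\lambda_k=e^{-2\tau^2\omega^2}$. ∎

## APPENDIX B: Proofs

**Proof of Lemma 1.** Let $\mathcal A=I+nT^*T$, so that $\|e\|_n^2=\langle e,\mathcal Ae\rangle$.

*Bias.* We have $\mathbb E\hat u-u=-\mathcal A^{-1}u$, whose squared $n$-norm is at most $\|u\|^2$. This is bounded over $\mathcal J$ by definition, and over $\mathcal S$ because $|\widetilde f|\le1$.

*Variance.* With $k_y=\phi(y-\cdot)$, the variance term is at most
$$n\int\langle k_y,\mathcal A^{-1}k_y\rangle\, p(y)h(y)\,dy.$$
Tile $\mathbb R^d$ by unit cubes $Q$. Let $T_Q=1_QT$, with singular values $\lambda_j$. Since $\mathcal A\ge I+nT_Q^*T_Q$,
$$n\int_Q\langle k_y,\mathcal A^{-1}k_y\rangle\, p(y)\,dy\le\sum_j\frac{n\lambda_j^2}{1+n\lambda_j^2}.$$
Taylor's formula of degree $N-1$ in $y$ approximates $k_y$ in $L^2$, uniformly on $Q$, with error at most $C^N/\sqrt{N!}$. The approximations lie in a space of dimension at most $N^d$. Hence the last sum is at most $N^d+nC^N/N!$, which is $O((\log n)^d)$ for $N=\lceil\log n\rceil$. Finally, $\sum_Q\sup_Qh\le C$, because $h=\phi_\sigma*f$ and $f$ is a density. ∎

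**Proof of Proposition 1.** Since capacity is at least a quarter of length, $c_p(R,M)$ is bounded away from zero for large $R$ and $M$. This gives $\Lambda(R)\le2R^2\log R$ for large $R$. If $M>\Lambda(R)$, then
$$c_p(2R,8M)\ge Re^{-M/R^2}\ge2Re^{-8M/(2R)^2}.$$
Thus $\Lambda^*$ is nondecreasing and, for large $\omega$,
$$\omega^2\le\Lambda^*(\omega)\le2\omega^2\log\omega,\qquad\Lambda^*(2\omega)\le8\Lambda^*(\omega).\tag{B.1}$$

*Upper bound.* We claim that there is an absolute constant $C_0$ such that
$$M>\Lambda(R),\quad\log n\ge C_0M\quad\Longrightarrow\quad\sup_{|z|\le R}|\phi*e|\le\exp(-R^2)\|e\|_n\tag{B.2}$$
for all $e\in L^2$. Let $\|e\|_n=1$ and $H=\phi*e$, and suppose that the conclusion fails. By (A.1), Lemma A.2(a) applies to
$$v(\zeta)=\frac{\log|H(R\zeta)|-8R^2}{9R^2}.$$
For a sufficiently large absolute constant $b$, the set $E=\{y\in[-R,R]:|H(y)|\le e^{-bM}\}$ therefore has
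$$\operatorname{cap}E\le CRe^{-cbM/R^2}<Re^{-M/R^2}\le c_p(R,M).$$
So $[-R,R]\setminus E$ has $p$-mass greater than $e^{-M}$, and $\int|H|^2p>e^{-(2b+1)M}$. With $C_0=2b+1$, this contradicts $\|e\|_n=1$.

Now take $\omega=C_1\omega_\Delta$, $M=2\Lambda^*(3\omega)$ and $n=\lceil e^{C_0M}\rceil$. Choose $R\ge3\omega$ with $\Lambda(R)<M$. Apply (B.2), (A.1) and Lemma A.1, with $\delta=1/2$, to $\hat u-u$. By Lemma 1, the risk over $\mathcal S$ is at most
$$2L^2(\omega/2)^{-2s}+C_m\omega^{-2m}\log n$$
for every $m$. The risk over $\mathcal J$ is at most $Ce^{-c\omega^2}\log n$. By (B.1), $\log n\le C\omega^2\log\omega$. Both risks are thus at most $\Delta$ if $C_1$ is large and $\Delta$ is small. The doubling inequality in (B.1) gives the upper bound.

*Lower bound.* Let $\omega$ be large and $M=\Lambda^*(\omega)/2$. Let $\delta>0$ be a small constant depending only on $\beta$. Consider the radii $R_j=2^j\omega$, $j\ge0$, for which $R_j^2\le M$. There may be none. For each of them $M<\Lambda(R_j)$, so
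$$c_p(R_j,M)<R_je^{-M/R_j^2}.$$
Apply Lemma A.3 to a set witnessing this inequality, with $N_j=\lfloor\delta R_j^2\rfloor$ and $\lambda=\delta M/4$. We obtain a monic $P_j$ of degree $N_j$ with
$$|P_j(y)|\le R_j^{N_j}e^{-\delta M/4}\quad\text{on }[-R_j,R_j]\setminus\mathcal Z_j,\tag{B.3}$$
where $\int_{\mathcal Z_j}p\le e^{-M}+CM^{3/2}e^{-\delta M/8}$. The union $\mathcal Z$ of these sets has $p$-mass at most $e^{-\delta M/9}$.

We combine all the scales in one function. Keep every root of $P_0$. For $j\ge1$, keep the roots $x$ of $P_j$ with $|x|\ge R_j/4$. Every kept root of $P_j$ then has $|x+i\omega|\ge R_j/4$. Define
$$\Pi(\zeta)=\prod_{x\text{ kept}}\Big(1-\frac{\zeta^4}{(x+i\omega)^4}\Big).$$
Summing separately over $R_j\le|\zeta|$ and $R_j>|\zeta|$ gives
$$\sum_{x\text{ kept}}\log\Big(1+\frac{|\zeta|^4}{|x+i\omega|^4}\Big)\le\sum_j\delta R_j^2\log\Big(1+\frac{256|\zeta|^4}{R_j^4}\Big)\le C\delta|\zeta|^2.\tag{B.4}$$
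Also $\sum|x+i\omega|^{-4}\le C\omega^{-2}$, so $\Pi\to1$ locally uniformly as $\omega\to\infty$.

Let $\zeta=y+i\omega$ with $y\notin\mathcal Z$. Suppose that $R_j/2<|y|\le R_j$ for some $j\ge1$, or that $|y|\le R_0$ and $j=0$. For the kept roots of $P_j$, use
$$|1-t^4|\le4|1-t|(1+|t|^4),\qquad\Big|1-\frac{\zeta}{x+i\omega}\Big|\le\frac{4|y-x|}{R_j}.$$
For its discarded roots, $4|y-x|/R_j\ge1$. Since $R_j\le2|\zeta|$, (B.3) and (B.4) give
$$|\Pi(\zeta)|\le e^{C\delta|\zeta|^2}16^{N_j}\frac{|P_j(y)|}{R_j^{N_j}}\le e^{C'\delta|\zeta|^2-\delta M/4}.$$

Choose $\delta$ with $C'\delta\le\beta/4$, and put $F(\zeta)=e^{-\beta\zeta^2/2}\Pi(\zeta)$. Then (A.3) holds, and for every real $y$,
$$e^{-\omega^2}|F(y+i\omega)|^2\le e^{-\beta y^2/2-\omega^2/2}.$$
On the intervals $[-R_j,R_j]$, outside $\mathcal Z$, this bound has the additional factor $e^{-\delta M/2}$. Outside all these intervals, $y^2+\omega^2\ge M/4$. Consequently,
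$$e^{-\omega^2}\int|F(y+i\omega)|^2(1+y^2)p(y)\,dy\le Ce^{-\omega^2/4-cM}.$$
Lemma A.6 applies with $n=\lceil e^{cM}\rceil$ along any sequence $\omega\to\infty$. If $\omega$ is a sufficiently small fixed multiple of $\omega_\Delta$, it gives $\mathrm{MISE}_n>\Delta$ for small $\Delta$. Hence $\log n(\Delta)\ge cM$, and (B.1) completes the proof. ∎

**Proof of Corollary 1.** By Proposition 1, each of (i) and (ii) is equivalent to $\Lambda^*(\omega)=O(\omega^2)$. This follows from (3.2) by the definition of $\Lambda$. Conversely, suppose that $\Lambda^*(\omega)<b\omega^2$ for all large $\omega$. Then some $R\in[\omega,\sqrt b\,\omega]$ has $\Lambda(R)<b\omega^2$. Hence
$$c_p(\sqrt b\,\omega,b\omega^2)\ge c_p(R,b\omega^2)\ge\omega e^{-b},$$
which gives (3.2). ∎

**Proof of Proposition 2.** Write $K=\sqrt{\log n}$.

*Lower bounds valid for every $p$.* Apply Lemma A.6 with $F(\zeta)=e^{-b\zeta^2}$ and $\omega=K/\sqrt{1-3b}$, and let $b\downarrow0$. This gives $\mathrm{MISE}_n(\mathcal S)\ge(1-o(1))L^2K^{-2s}$.

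For $\mathcal J$, let $\psi\ne0$ be a real even Schwartz function whose Fourier transform is supported in $[-1,1]$. Put
$$v(x)=\omega^{-1}e^{-\tau^2(\omega+1)^2/2}\psi(x)\sin\omega x,\qquad\omega=2+K/\sqrt{1+\tau^2}.$$
By Plancherel's identity, $\|v\|_{\mathcal J}\to0$ and
$$\int(\phi*v)^2(1+y^2)\,dy\le Ce^{-(1+\tau^2)(\omega-1)^2}=o(1/n).$$
Lemma A.4 gives the lower bound $n^{-\tau^2/(1+\tau^2)+o(1)}$.

*Sufficiency of (3.4).* Let $\|e\|_n\le1$ and $H=\phi*e$. The estimates below are uniform in $e$. Fix $D\ge1$ and $\eta>0$, and put $R=DK$. By Markov's inequality, the set
$$E=\{y\in[-R,R]:|H(y)|\le n^{-1/2}e^{\eta R^2/2}\}$$
omits $p$-mass at most $e^{-\eta R^2}$. Hence $\operatorname{cap}E\sim R/2$.

The function $g_E-g_{[-R,R]}$ is nonnegative and harmonic off $[-R,R]$. Its value at infinity is $\log(R/(2\operatorname{cap}E))=o(1)$. By Harnack's inequality, it is $o(1)$ on each ellipse $\{g_{[-R,R]}=t\}$ with $t>0$ fixed. The maximum principle, followed by $t\downarrow0$, gives $\sup_{[-R,R]}g_E=o(1)$.

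Apply $|P|\le e^{Ng_E}\sup_E|P|$ to the Taylor polynomial in (A.2), with $b=\exp(3)$. As $\eta$ is arbitrary,
$$\sup_{|y|\le DK}|H(y)|\le n^{-1/2+o(1)}.$$

On the rectangle $\{|x|\le DK,\ 0\le y\le K\}$, consider the subharmonic function $\log|H(x+iy)|+K^2/2-Ky$. It is at most $o(K^2)$ on the bottom. By (A.1), it is at most $0$ on the top and at most $K^2/2$ on the sides. For fixed $D_0$, the harmonic measure of the sides, seen from $|x|\le D_0K$, tends to zero as $D\to\infty$. The lower half-plane is treated in the same way. Thus, for each fixed $D_0$,
$$|H(x+iy)|\le\exp\{y^2/2-(K-|y|)_+^2/2+o(K^2)\},\qquad|x|\le D_0K.\tag{B.5}$$

For $\mathcal S$, take $\omega=(1-\delta)K$. By (B.5) and (A.1), Lemma A.1(a) applies with $\eta=e^{-cK^2}$. By Lemma 1, the square root of the risk is at most $L((1-\delta)^2K)^{-s}+O(K^{-m})$ for every $m$. Let $\delta\downarrow0$.

For $\mathcal J$, use $(\phi_\tau*e)(x)=\mathbb EH(x+i\sigma Z)$. Integrating (B.5) bounds its modulus by $\exp(-\tau^2K^2/2+o(K^2))$ on $|x|\le D_0K$. If $aD_0^2\ge1$, the remaining points contribute at most $1/n$ to the squared loss. Lemma 1 gives the risk bound $n^{-\tau^2+o(1)}$, as required when $\sigma^2+\tau^2=1$.

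*Necessity of (3.4).* Here $\sigma=1$ and $\beta=1/4$. If (3.4) fails, there are $\delta\in(0,1)$, a sequence $R\to\infty$, and compact sets $E\subset[-R,R]$ with
$$\operatorname{cap}E\le e^{-\delta}R/2,\qquad\int_{[-R,R]\setminus E}p\le e^{-\delta R^2}.$$
Constants below may depend on $\delta$.

*Step 1: a large function that the data barely see.* Lemma A.3, with $N=\lceil R^2\rceil$ and $\lambda=\delta N/2$, gives a monic $P$ such that
$$|P|\le(R/2)^Ne^{-\delta N/2}\text{ on }[-R,R]\setminus\mathcal Z,\qquad\int_{\mathcal Z}p\le e^{-\delta R^2/5}.$$
Since $P$ is monic, some real $x_1$ with $|x_1|\le e^{-\delta/4}R$ has $|P(x_1)|\ge(R/2)^Ne^{-\delta N/4}$. Write $t=(y-x_1)/R$. For a large fixed integer $J$, put
$$b_0(y)=\frac{P(y)}{P(x_1)}\Big(\frac{\sin t}{t}\Big)^{JN}.$$
We have $|P(y)/P(x_1)|\le(C(2+|t|))^N$. For $|y|>R$, $|t|$ is bounded away from zero, so $|\sin t/t|\le(2+|t|)^{-c}$. Choose $J$ so that $|b_0(y)|\le(2+|t|)^{-N}$ there.

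Let $\eta=\delta/20$ and $b=e^{\eta R^2}b_0/\max_{\mathbb R}|b_0|$. Since $b_0(x_1)=1$,
$$|b|\le1\text{ on }\mathbb R\setminus\mathcal Z,\qquad\int_{\mathcal Z}b^2p\le1,\qquad\max_{\mathbb R}|b|=e^{\eta R^2}.\tag{B.6}$$
The function $b$ is real on $\mathbb R$ and has exponential type at most $CR$. Hence $|b(z)|\le e^{\eta R^2+CR|\operatorname{Im}z|}$.

*Step 2: spectral factorization.* We factor $1+b^2$ in the manner of Fejér, Riesz and Akhiezer. Put $q=\frac12\log(1+b^2)$ and $m=\pi^{-1}\int q$. For $\operatorname{Im}z<0$, define
$$G(z)=\frac1{\pi i}\int\frac{q(t)}{z-t}\,dt,\qquad W(z)=e^{G(z)}.$$
The real part of $G$ is the Poisson integral of $q$, so
$$0\le\operatorname{Re}G(z)\le\min(R^2,\ m/|\operatorname{Im}z|).$$
Since $q$ is smooth, $W$ is continuous up to the real line, where $|W|^2=1+b^2$. The formula $W(z)=(1+b(z)^2)/\overline{W(\bar z)}$ extends it to an entire function with
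$$\log|W(z)|\le CR(R+|\operatorname{Im}z|).\tag{B.7}$$

We claim that
$$m\asymp R^3,\qquad\int|t|q(t)\,dt\le CRm.\tag{B.8}$$
The bounds on $b$ give $m\le CR^3$ and $\int_{|t|>R}|t|q(t)\,dt=o(1)$, so only the lower bound on $m$ needs proof. The maximum principle for bounded analytic functions in the lower half-plane, and the symmetry of $b$, give
$$\log|b(z)|\le CR|\operatorname{Im}z|+\min(R^2,\ m/|\operatorname{Im}z|).$$
Average this over a circle of radius $\eta R/(2C)$ about a real maximizer of $|b|$. Bounding the minimum by the geometric mean gives $\eta R^2/2\le C'\sqrt{mR}$. This proves (B.8).

*Step 3: a perturbation below the complete-data frequency.* Let $\omega=DR$, where $D$ is a large constant, and put $\mu=m/\omega^3\asymp D^{-3}$. Until $D$ is fixed, constants do not depend on it. Define
$$H(\zeta)=W(\zeta-i\omega)\exp\{-G(-i\omega)-G'(-i\omega)\zeta\},\qquad F(\zeta)=e^{-\mu\zeta^2}H(\zeta).$$
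By (B.8),
$$G(-i\omega)=\mu\omega^2(1+O(1/D)),\qquad G'(-i\omega)=-i\mu\omega(1+O(1/D)).\tag{B.9}$$
For $\zeta=x+iy$ with $y\le\omega/2$, subtracting the first two Taylor terms of $G$ gives
$$\log H(\zeta)=-\frac{\zeta^2}{\pi}\int\frac{q(t)\,dt}{(\omega-it)^2(\omega-it+i\zeta)}
=m\Big(\frac1{\omega+i\zeta}-\frac1\omega+\frac{i\zeta}{\omega^2}\Big)+O\Big(\frac{\mu|\zeta|^2}D\Big).\tag{B.10}$$
The second equality replaces $t$ by zero in the denominator and uses (B.8). The real part of the main term is at most
$$m\Big(\frac1{\omega-y}-\frac1\omega-\frac y{\omega^2}\Big)=\frac{my^2}{\omega^2(\omega-y)}\le2\mu y^2.$$
For $y\ge\omega/2$, (B.7) and (B.9) give $\log|H(\zeta)|\le Cy^2/D+C\mu|\zeta|^2/D$. Thus, for large $D$,
$$|F(x+iy)|\le e^{-\mu x^2/2+y^2/4}\quad\text{on }\mathbb C.$$
For real $y$ and large $D$, (B.9) also gives
$$\log|F(y+i\omega)|\le q(y)-2\mu\omega^2-\mu(y^2-\omega^2)+\frac{C\mu(y^2+\omega^2)}D\le q(y)-\frac\mu2(y^2+\omega^2).$$

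Fix such a $D$, so that $\mu$ is bounded away from zero. By (B.6),
$$e^{-\omega^2}\int|F(y+i\omega)|^2(1+y^2)p(y)\,dy\le Ce^{-(1+\mu)\omega^2}.$$
The first equality in (B.10) shows that, along a subsequence, $F$ converges locally uniformly to $e^{-b'\zeta^2}$ for some $b'\in\mathbb C$. Lemma A.6 therefore applies with $n=\lfloor e^{(1+\mu/2)\omega^2}\rfloor$. Along this subsequence,
$$\mathrm{MISE}_n(\mathcal S)\ge(1-o(1))(1+\mu/2)^sL^2(\log n)^{-s}.$$
The complete-data constant is not attained. ∎

**Proof of Proposition 3.** *Sufficiency.* We may take $A\ge1$. Let $\|e\|_n\le1$ and $H=\phi*e$. By Markov's inequality and (4.1), the set
$$E=\{y\in B_R:|H(y)|\le n^{-1/2}e^{AR^2/2}\}$$
has $\kappa_R(E)\ge1/A$. Apply the definition of $\kappa_R$ to the polynomial in (A.2), with $b=\exp(5)A^2$. This gives
$$\sup_{|z|\le R}|H|\le A^Nn^{-1/2}e^{AR^2/2}+4e^{-2N}.$$
For $R=c\sqrt{\log n}$ with $c$ small, the right side is at most $e^{-R^2}$. Both upper bounds follow from (A.1), Lemma 1, and Lemma A.1 with $\omega=R/3$ and $\delta=1/2$.

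*Necessity.* If (4.1) fails, there are sequences $R\to\infty$ and $\gamma\to\infty$, compact sets $E\subset B_R$, and polynomials $P$ of degree at most $N$, such that
$$\int_{B_R\setminus E}p\le e^{-R^2},\qquad\sup_{|z|\le R}|P|=1,\qquad\sup_E|P|\le e^{-\gamma N}.$$
We have no control of $N$. We therefore work with the plurisubharmonic function
$$U=\frac{R^2}{\gamma N}\log|P|.$$
Enlarging a complex ball by a factor $t\ge1$ multiplies the supremum of $|P|$ by at most $t^N$. Hence, for some $z_0$ with $|z_0|\le R/\gamma$,
$$U(z)\le|z|^2/\gamma,\qquad U\le-R^2\text{ on }E,\qquad U(z_0)\ge-R^2(\log\gamma)/\gamma.\tag{B.11}$$

*Step 1: an entire function modeled on $e^U$.* We use the Ohsawa–Takegoshi theorem as in Demailly's approximation of plurisubharmonic functions. The version needed is the following (Ohsawa, 1988; see also Demailly, 2012). For every plurisubharmonic $U$ on $\mathbb C^d$ with $U(z_0)>-\infty$, there is an entire $Q$ such that
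$$Q(z_0)=e^{U(z_0)},\qquad\int_{\mathbb C^d}\frac{|Q|^2e^{-2U}}{(1+|z-z_0|^2)^{d+1}}\le C_d .$$
Let $U_r(z)$ be the maximum of $U$ on the closed polydisc of radius $r$ about $z$. For $r\le1$, the submean inequality gives
$$|Q(z)|\le Cr^{-d}(1+|z-z_0|)^{d+1}e^{U_r(z)}.\tag{B.12}$$
With $r=1$, we obtain $|Q(z)|\le CR^{d+1}(1+|z|)^{d+1}e^{2|z|^2/\gamma}$.

*Step 2: $Q$ is small on almost all of $E$.* Put $r=e^{-R^2/(4d)}$ and tile $\mathbb R^d$ by cubes of side $2r$. Consider a cube that meets $E$, with center $y_0$.

If $U_{2r}(y_0)\le-R^2/2$, then (B.12) gives $|Q|\le CR^{d+1}e^{-R^2/4}$ throughout the cube.

Otherwise, use that $U_t(y_0)$ is convex and nondecreasing in $\log t$, and that $U_1(y_0)\le R^2$. With $r'=18\sqrt d\,r$, this gives
$$U_{r'}(y_0)-U_{2r}(y_0)\le\frac{3R^2}{2}\cdot\frac{\log(9\sqrt d)}{\log(1/(2r))}\le C_1,$$
where $C_1$ depends only on $d$. Lemma A.2(b) then applies to
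$$\zeta\mapsto\{U(y_0+2r\zeta)-U_{r'}(y_0)\}/C_1.$$
At points corresponding to $E$, this function is at most $-R^2/(2C_1)$. So $E$ occupies a fraction at most $Ce^{-cR^2}$ of the cube.

Summing over cubes, $|Q|\le e^{-cR^2}$ on $B_R$ outside a set of $p$-mass at most $e^{-cR^2}$. The constant $c>0$ does not depend on $\gamma$.

*Step 3: the perturbation.* Write $Q=Q_1+iQ_2$, where $Q_1$ and $Q_2$ are entire and real on $\mathbb R^d$. Both satisfy the growth bound of Step 1 and the conclusion of Step 2. One of them, say $Q_1$, has $|Q_1(z_0)|\ge e^{U(z_0)}/2$. Choose real $t_0,t_1$ with $t_0^2+t_1^2=1$ so that
$$F(z)=(t_0+t_1z_1)\,Q_1(z)\exp\Big(-\frac\beta2\sum_jz_j^2\Big)$$
has integral zero over $\mathbb R^d$. For large $\gamma$ and $R$,
$$|F(x+iy)|\le CR^{d+1}e^{-\beta|x|^2/4+3\beta|y|^2/4},\qquad\int F^2(1+|y|)^{d+1}p\le e^{-c_1R^2},\tag{B.13}$$
with $c_1>0$ fixed. The second bound uses Step 2 inside $B_R$ and the first bound outside it.

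Consider the unit circle about $z_0$ in the first coordinate. By Jensen's formula, the mean of $\log|t_0+t_1z_1|$ on this circle is at least $-\log(C(1+|z_0|))$. Subharmonicity of $\log|Q_1|$ and (B.11) then give a point $z'$ on the circle with $|F(z')|\ge e^{-o(R^2)}$. Note that $|z'|=o(R)$.

Lemma A.5 provides a real $v$ with $\phi*v=F$, $\int v=0$, and
$$|v(x)|\le CR^{d+1}e^{-\beta|x|^2/4},\qquad\|v\|_{\mathcal J}\le CR^{d+1}.$$
By (A.1) at $z'$, $\|v\|\ge e^{-o(R^2)}$. For every fixed $t>0$,
$$\|v\|^2\le e^{at^2R^2}\|v\|_w^2+CR^{2d+2}e^{-\beta t^2R^2/4},$$
so $\|v\|_w\ge e^{-o(R^2)}$ as well. By (B.13), Lemma A.4 applies to $R^{-d-2}v$ with $n=\lfloor e^{c_1R^2}\rfloor$. Along this sequence, $\mathrm{MISE}_n(\mathcal J)\ge n^{-o(1)}$, which excludes every polynomial rate. ∎

**Verification of Example 1.** If $p\ge e^{-M_0}$ on an interval $I\subset[-R,R]$, then
$$c_p(R,M)\ge(|I|-e^{M_0-M})/4.$$
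This gives (3.4) for logit selection and for $\gamma<2$. It gives (3.2) for probit selection and for $\gamma=2$. In the last two cases, an end interval of length $R/2$ has $p$-mass at most $e^{-\delta R^2}$ for some $\delta>0$, so (3.4) fails.

For $\gamma>2$, the interval $[-M^{1/\gamma},M^{1/\gamma}]$ omits mass at most $e^{-M}$. Hence $c_p(R,M)\le R^{2/\gamma+o(1)}$ for $R^2\le M\le2R^2\log R$, which gives $\Lambda(R)\asymp R^2\log R$. For bounded support, $c_p$ is bounded and the same conclusion holds.

**Verification of Example 2.** We use that $\log(2R/\operatorname{cap}E)$ is the least value of the energy $\iint\log(2R/|x-y|)\,d\mu\,d\mu$ over probability measures on $E$. For large $R$, any set $E$ admissible for $c_p(R,\delta R^2)$ contains half of each recorded interval in $[-R,R]$.

Fix a continuous density $\psi$ on $[-1,1]$. Spread mass proportional to $\psi(k/R)$ uniformly over the part of $E$ in the $k$th interval. Pairs in the same or adjacent intervals contribute $O(\log R/R)$ to the energy. The other pairs form a Riemann sum converging to
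$$\iint\log\frac{2}{|x-y|}\,\psi(x)\psi(y)\,dx\,dy.$$
The infimum over $\psi$ is $\log4$, which proves (3.4).

**Verification of Example 3.** Put $t=\log R$. The number of recorded intervals in $[Re^{-t^\theta},R]$ is of order $t^{1-\theta}$. A probability measure on the recorded part of $[-R,R]$ puts half its mass either below $Re^{-t^\theta}$ or on $O(t^{1-\theta})$ unit intervals. In either case its energy is at least $ct^\theta$.

Conversely, for $M\ge R^2$, an admissible set contains half of each recorded interval in $[Re^{-t^\theta},R]$. These intervals are at least $Re^{-t^\theta}t^{-C}$ apart. Equal masses spread uniformly over their retained parts have energy $O(t^\theta)$. Thus $\log(2R/c_p(R,M))\asymp t^\theta$ for $M\ge R^2$, and $\Lambda(R)\asymp R^2t^\theta$.

**Verification of Example 4.** If the recession cone lies in a hyperplane, the recorded part of $B_R$ lies within $o(R)$ of that hyperplane. A linear polynomial then shows that its capacity $\kappa_R$ tends to zero.

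Otherwise, every set $E$ in (4.1) has measure at least $cR^d$. Let $P$ have degree at most $N$ and $\sup_{|z|\le R}|P|=1$. Apply Lemma A.2(b) to
$$\zeta\mapsto\frac{\log|P(R\zeta)|}{N\log(9d)}-1.$$
It gives $\sup_E|P|\ge e^{-CN}$, so (4.1) holds. ∎
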